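# Stable Myersonian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Myersonian regression asks for the linear pricing policy of norm at most one that earns the most revenue on a dataset of features and bids. Liu, Paes Leme and Schneider showed that, for policies with an offset term, moving every datapoint by $\delta$ changes the optimal average revenue by $O(\delta)$ in any dimension. We determine how far this stability extends from the optimal value to the learned policy.

For policies with an offset, sufficiently large dimension $n$ and sufficiently small $\epsilon$, consider randomized algorithms that lose at most $\epsilon$ in expected average revenue. We show that their best Lipschitz constant, in earth mover's distance, is $\min\{\sqrt n,1/\epsilon\}/\epsilon$ up to a factor $O(\log^{3/2}(1/\epsilon))$. The lower bound is unconditional. When $n\ge\epsilon^{-2}$, every such algorithm has an input on which lowering an $O(\epsilon)$ fraction of the bids by $O(\epsilon^2)$ each moves the policy by a constant. The upper bound is attained in time $\exp(\mathrm{poly}(1/\epsilon))\,\mathrm{poly}(n,m)$ on $m$ datapoints.

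## 1 Introduction

A seller who knows the distribution of a buyer's value $v$ posts the Myerson price, a maximizer of
$$p\cdot\Pr[v\ge p].$$
The maximum is insensitive to small errors in the values, but the maximizer is not. If $v$ is uniform on $\{1/2,1\}$, two prices tie and an arbitrarily small change decides between them. A seller who gives up $\epsilon$ of revenue can randomize between the two, which spreads the jump over a change of about $\epsilon$ in the values. We ask how well such smoothing works when prices depend on features.

We use the model of Liu, Paes Leme and Schneider [2020], with the offset term from their Section 4. A dataset $S=(x^t,v^t)_{t=1..m}$ has features $x^t\in\mathbb R^n$ with $\|x^t\|\le1$ and bids $v^t\in[0,1]$. Norms are Euclidean unless stated otherwise. A policy $w\in\mathbb R^{n+1}$ charges $w(x)=w_0+\sum_{i\ge1} w_ix_i$. With $\mathrm{REV}(p;v)=\max(p,0)\cdot\mathbf 1\{p\le v\}$, the problem is
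$$\mathrm{OPT}(S)=\max_{\|w\|\le1}F_S(w),\qquad F_S(w)=\frac1m\sum_{t=1}^m\mathrm{REV}(w(x^t);v^t).\tag{MR}$$

Liu et al. give additive approximation schemes for (MR). Their Theorem 4.1 shows that $\mathrm{OPT}(S)$ changes by $O(\delta)$ when every datapoint moves by at most $\delta$. That theorem does not control the policy, which is what the seller deploys.

**Stable algorithms** A randomized algorithm $A$ is *$\epsilon$-accurate* if, for every dataset $S$, it outputs a policy of norm at most one and $\mathbb E F_S(A(S))\ge\mathrm{OPT}(S)-\epsilon$. For datasets of equal size let
$$d_q(S,\bar S)=\Big(\frac1m\sum_t\|(x^t,v^t)-(\bar x^t,\bar v^t)\|^q\Big)^{1/q}.$$
The case $q=\infty$ is the largest displacement, the distance used by Liu et al. The algorithm is *$L$-Lipschitz for $d_q$* if
$$\mathrm{EMD}(A(S),A(\bar S))\le L\cdot d_q(S,\bar S)\quad\text{for all }S,\bar S.$$
Here the earth mover's distance $\mathrm{EMD}$ is the infimum of $\mathbb E\|w-\bar w\|$ over couplings of the two outputs. Up to a factor $\sqrt2$, the distance $\|w-\bar w\|$ is the largest price difference over all features in the unit ball.

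Let $L_q(n,\epsilon)$ be the infimum of the Lipschitz constants of $\epsilon$-accurate algorithms, with no limit on running time. Write
$$n_\epsilon=\min\{n,\epsilon^{-2}\}.$$

**Our Results** We determine $L_q(n,\epsilon)$ up to a logarithmic factor.

**Theorem 1.1.** There are absolute constants $c,C,n_0,\epsilon_0>0$ such that for all $n\ge n_0$, $\epsilon\le\epsilon_0$ and $q\in[2,\infty]$,
$$c\,\frac{\sqrt{n_\epsilon}}{\epsilon^{1+1/q}}\ \le\ L_q(n,\epsilon)\ \le\ C\,\frac{\sqrt{n_\epsilon}}{\epsilon^{1+1/q}}\,\log^{3/2}(1/\epsilon).$$

For $q=\infty$ the constant starts near $1/\epsilon$, grows like $\sqrt n$, and levels off at $\tilde\Theta(\epsilon^{-2})$. For root-mean-square perturbations it levels off at $\tilde\Theta(\epsilon^{-5/2})$.

The lower bound comes from Theorem 3.1, which also covers algorithms that output policies of unbounded norm or succeed only with small probability. The upper bound, Theorem 2.6, is a polynomial-time approximation scheme (PTAS).

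Both proofs study random walks on datasets. A reversible walk with steps of size $\delta$ needs about $(\epsilon/\delta)^2$ steps to move the bids by $\epsilon$. There are roughly $\exp(n_\epsilon)$ essentially different policies. The threshold for $q=\infty$ lies where $(\epsilon/\delta)^2\approx n_\epsilon$.

**Related work** Contextual batch pricing goes back to Mohri and Muñoz Medina [2014]. Huchette et al. [2020] study exact methods and their complexity, and Huh and Kandasamy [2025] study an online version with strategic buyers. We know of no earlier bounds on the stability of the policy in (MR).

Our stability notion follows Kumabe and Yoshida [2023], who prove $\Omega(1/\epsilon)$ lower bounds for approximate spanning trees and shortest paths. Fleming and Yoshida [2024] and Yoshida and Zhang [2026] prove sensitivity lower bounds for constraint satisfaction, where a whole constraint is edited. In our encoding such an edit moves some bids by about $\epsilon$, so it can give only order $1/\epsilon$ for $d_\infty$.

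We instead move all constraints slightly and use an ensemble overlap gap argument (Chen et al. [2019]). The idea of replacing a union bound by positive correlation along the ensemble comes from Gamarnik et al. [2020] and, for reversible chains, from Huang and Sellke [2025]. Their algorithms use one random seed for all inputs. We have only a separate coupling for each pair of inputs, and we glue these into one chain.

On the algorithmic side, the exponential mechanism (McSherry and Talwar [2007]; see also Epasto et al. [2020]) selects from a set $Z$ with Lipschitz constant $O(\log|Z|/\epsilon)$ in the scores. Here that would be about $n_\epsilon/\epsilon$. Our selection step pays only $\sqrt{\log|Z|}$. It is a relative of the random partitions of Charikar et al. [1998] and Naor and Ren [2025]. Its proof uses the entropy increment method of Erschler and Karlsson [2010] and Benjamini et al. [2015]. Projecting the features at random and lowering prices to absorb errors are ideas of Liu et al.

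## 2 A Stable Approximation Algorithm

We use two published results, in addition to textbook inequalities.

**Lemma 2.1** (Markov type; Naor et al. [2006]). *Let $2\le q<\infty$ and let $(U_t)$ be a stationary reversible Markov chain on a finite subset of the Lebesgue space $L^q$. Then*
$$\mathbb E\|U_t-U_0\|_q^2\le16qt\,\mathbb E\|U_1-U_0\|_q^2.$$

The lemma applies to datasets under $d_q$. Indeed, for a standard Gaussian vector $g$, sending $S$ to the function $(t,g)\mapsto\langle g,(x^t,v^t)\rangle$ is a multiple of an isometry into $L^q$.

**Lemma 2.2** (Matrix deviation; Liaw et al. [2017]). *Let $J$ be a $k\times n$ matrix with independent $N(0,1/k)$ entries, let $W$ be a subset of the unit ball, and let $g$ be a standard Gaussian vector. For $u\ge0$, with probability at least $1-2e^{-u^2}$,*
$$\sup_{x\in W}\big|\|Jx\|-\|x\|\big|\le \frac{C}{\sqrt k}\Big(\mathbb E\sup_{x\in W}|\langle g,x\rangle|+u\Big).$$

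The next three lemmas are proved in Appendix A. Running times count operations on real numbers, including random sampling, and $\mathrm{TV}$ is total variation distance. The first lemma makes any rule with few possible outputs stable.

**Lemma 2.3** (Selection). *Let $\Omega$ be the set of datasets with $s$ points in dimension $k$, and let $\mathrm{lab}:\Omega\to Z$ with $Z$ finite. For $2\le q<\infty$ and $r\in(0,1)$ there is a randomized map $\mathrm{Sel}:\Omega\to Z$ such that, for all $S,\bar S\in\Omega$:*

1. *$\mathrm{TV}(\mathrm{Sel}(S),\mathrm{Sel}(\bar S))\le O(\Lambda)\,d_q(S,\bar S)$, where $\Lambda=\sqrt{q\log(2|Z|)}/r$.*
2. *With probability at least $1-r$, $\mathrm{Sel}(S)=\mathrm{lab}(U)$ for some $U\in\Omega$ with $d_q(S,U)\le4r$.*

*Sampling from it takes $\mathrm{poly}(|Z|)\exp(\mathrm{poly}(s,k,q,1/r))$ operations and evaluations of $\mathrm{lab}$.*

The second lemma recovers a policy from a vector of prices. In it, $\mathbb R^s$ has the inner product $\frac1s\sum_ta_tb_t$, and $\psi(u)=\mathrm{sign}(u)\max(|u|-\epsilon,0)$ acts coordinatewise.

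**Lemma 2.4** (Lifting). *For a linear map $X:\mathbb R^{n+1}\to\mathbb R^s$, a vector $y\in\mathbb R^s$ and $\lambda>0$, let $w$ minimize*
$$\|\psi(Xw-y)\|^2+\lambda^2\|w\|^2.\tag{1}$$
*Define $\bar w$ from $(\bar X,\bar y)$ in the same way. If the minimum of (1) for $(X,y)$ is at most $\lambda^2B^2$, then*
$$\|w-\bar w\|\le\big(2B\|X-\bar X\|_{\mathrm{op}}+\|y-\bar y\|\big)/\lambda.$$

The third lemma is the argument behind Theorem 4.1 of Liu et al. We write $w-\eta$ for the policy $w$ with its offset lowered by $\eta\ge0$.

**Lemma 2.5** (Lowering prices). *Every policy satisfies $F_S(w/(1+\eta))\ge F_S(w)-\eta$. Let $S,\bar S$ have equal size, possibly in different dimensions. Suppose that $|w(x^t)-\bar w(\bar x^t)|+|v^t-\bar v^t|\le\eta$ for all but a $\beta$ fraction of indices. Then*
$$F_{\bar S}(\bar w-\eta)\ge F_S(w)-2\eta-\beta.$$
*If also $\|\bar w\|\le1$, then $\mathrm{OPT}(\bar S)\ge F_S(w)-3\eta-\beta$.*

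**The stable PTAS** We may assume $q\le\log(1/\epsilon)$. For larger $q$ we use $q_0=\log(1/\epsilon)$ instead, since $d_{q_0}\le d_q$ and $\epsilon^{-1/q_0}=e$. For a large constant $C_0$, set
$$s=\lceil\epsilon^{-4}\rceil,\qquad k=\min\{n,\lceil C_0\epsilon^{-2}\log(1/\epsilon)\rceil\},\qquad r=\epsilon^{1+1/q},\qquad\lambda=\epsilon^{3/2}.$$
Let $Z$ be an $\epsilon$-net of the unit ball of $\mathbb R^{k+1}$, contained in the ball, with $\log|Z|=O(k\log(1/\epsilon))$. Let $\mathrm{lab}(U)$ be a maximizer of $F_U$ over $Z$. Let $\Pi$ denote projection onto the unit ball.

1. Draw $s$ indices independently and uniformly. Call the resulting dataset $S_1$.
2. If $k=n$, let $S_2=S_1$. Otherwise draw $J$ as in Lemma 2.2 and form $S_2$ by replacing each feature $x$ of $S_1$ with $\Pi Jx$.
3. Draw $z=\mathrm{Sel}(S_2)$. Let $y\in\mathbb R^s$ be the prices that $z$ charges on $S_2$.
4. If $k=n$, let $w=z$. Otherwise let $w$ minimize (1), where $X$ maps a policy to its prices on $S_1$.
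5. Output $(\Pi w-11\epsilon)/(1+11\epsilon)$.

**Theorem 2.6.** For every $n\ge1$, $q\in[2,\infty]$ and sufficiently small $\epsilon$, there is an $\epsilon$-accurate algorithm with running time $\exp(\mathrm{poly}(1/\epsilon))\,\mathrm{poly}(n,m)$ whose Lipschitz constant for $d_q$ is
$$O\big(\sqrt{n_\epsilon}\,\epsilon^{-1-1/q}\log^{3/2}(1/\epsilon)\big).$$
For pairs of datasets with the same features, the bound also holds in total variation.

*Proof.* The output has norm at most one. We can minimize (1) by solving a linear system for each of its at most $3^s$ quadratic pieces. Together with Lemma 2.3, this gives the running time. We prove accuracy $O(\epsilon)$, which suffices after rescaling $\epsilon$.

*Step 1: the projection preserves the attainable prices.* Let $\mathcal G$ be the following event: for every policy of norm at most one on either of $S_1,S_2$, some policy of norm at most one on the other matches all $s$ prices to within $\epsilon$. We claim that $\Pr[\mathcal G\mid S_1]\ge1-\epsilon^2$. This is trivial if $k=n$.

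Otherwise let $x^1,\dots,x^s$ be the features of $S_1$ and let $W$ be the convex hull of the points $\pm x^t$. Then $\mathbb E\sup_W|\langle g,x\rangle|\le\sqrt{2\log(2s)}$. By Lemma 2.2, with probability at least $1-\epsilon^2$,
$$\Big|\,\big\|\textstyle\sum_ta_tJx^t\big\|-\big\|\sum_ta_tx^t\big\|\,\Big|\le\frac\epsilon2\sum_t|a_t|\quad\text{for all }a\in\mathbb R^s.$$
The two norms on the left are the support functions of the convex sets
$$\{(\langle u,Jx^t\rangle)_t:\|u\|\le1\}\qquad\text{and}\qquad\{(\langle u,x^t\rangle)_t:\|u\|\le1\}.$$
So each set lies within $\epsilon/2$ of the other in the maximum norm. By scaling, the same holds for balls of any radius at most one, so we can keep the offset unchanged. Finally $\|Jx^t\|\le1+\epsilon/2$, so $\Pi$ moves each feature by at most $\epsilon/2$. This proves the claim.

*Step 2: revenue on the sample.* Suppose that $\mathcal G$ holds and that $z=\mathrm{lab}(U)$ with $d_q(U,S_2)\le4r$. This fails with probability at most $2\epsilon$. By Markov's inequality, all but a fraction $(r/\epsilon)^q=\epsilon$ of the points of $U$ lie within $4\epsilon$ of their counterparts in $S_2$. Two applications of Lemma 2.5 give
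$$\mathrm{OPT}(U)\ge\mathrm{OPT}(S_2)-O(\epsilon)\ge\mathrm{OPT}(S_1)-O(\epsilon).$$

Let $w^*$ be optimal for $U$, and take a point of $Z$ within $\epsilon$ of $(w^*-2\epsilon)/(1+2\epsilon)$. Wherever $w^*$ charges $p\in(0,1]$, this point charges a price in $[p-6\epsilon,p]$. Hence $F_U(z)\ge\mathrm{OPT}(U)-6\epsilon$.

If $k<n$, the event $\mathcal G$ shows that the minimum of (1) is at most $\lambda^2$. Therefore $\|w\|\le1$, and $|w(x^t)-y_t|\le2\epsilon$ for all but a fraction $\lambda^2/\epsilon^2=\epsilon$ of the sample. Both facts are trivial if $k=n$. We apply Lemma 2.5 to $(U,z)$ and $(S_1,w)$ with $\eta=10\epsilon$ and $\beta=2\epsilon$ to obtain
$$F_{S_1}(w-10\epsilon)\ge\mathrm{OPT}(S_1)-O(\epsilon).$$

*Step 3: revenue on the dataset.* Let $R(p;v)$ interpolate linearly between $v$ and $0$ for $p\in[v,v+\epsilon]$, and let it equal $\mathrm{REV}(p;v)$ elsewhere. It is $(1/\epsilon)$-Lipschitz in $p$, and
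$$\mathrm{REV}(p;v)\le R(p;v)\le\mathrm{REV}(p-\epsilon;v)+\epsilon.$$
Define $R_S$ like $F_S$, using $R$, and put $\Delta=\sup_{\|u\|\le2}(R_{S_1}(u)-R_S(u))\ge0$. Symmetrization and Rademacher contraction give $\mathbb E\Delta=O(1/(\epsilon\sqrt s))=O(\epsilon)$. On the event of Step 2,
$$F_S(w-11\epsilon)\ge F_{S_1}(w-10\epsilon)-\Delta-\epsilon\ge\mathrm{OPT}(S_1)-\Delta-O(\epsilon).$$
The final scaling costs at most $11\epsilon$, and $\mathbb E\,\mathrm{OPT}(S_1)\ge\mathrm{OPT}(S)$. So the expected revenue is at least $\mathrm{OPT}(S)-O(\epsilon)$.

*Step 4: stability.* Run the algorithm on $S$ and $\bar S$ with the same indices and the same $J$. Put $\delta_i=d_q(S_i,\bar S_i)$. Jensen's inequality gives $\mathbb E\delta_1\le d_q(S,\bar S)$. When $J$ is used we have $q\le k$, and the chi-square moments give $(\mathbb E\|Jx\|^q)^{1/q}\le2\|x\|$. Hence $\mathbb E\delta_2\le2\,\mathbb E\delta_1$.

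By Lemma 2.3, we can couple $z$ and $\bar z$ so that they differ with conditional probability $O(\Lambda\delta_2)$. When they differ, the outputs are at distance at most $2$. When they agree, the outputs are equal if $k=n$ or if the datasets have the same features.

In the remaining case we apply Lemma 2.4. We can take $B=1$ on $\mathcal G$, and $B=2/\lambda$ off $\mathcal G$ by comparing with $w=0$. Given the indices, $\mathbb EB\le1+2\epsilon^2/\lambda\le2$. Since $d_2\le d_q$,
$$\|w-\bar w\|\le(2B\delta_1+\delta_2)/\lambda.$$
The last step of the algorithm is a contraction, so this case adds $O(1/\lambda)$ to the Lipschitz constant.

Finally, $k=O(n_\epsilon\log(1/\epsilon))$ and $q\le\log(1/\epsilon)$, so $\Lambda$ satisfies the stated bound. The term $1/\lambda=\epsilon^{-3/2}$ appears only when $n_\epsilon=\epsilon^{-2}$, and then it is of lower order. $\square$

## 3 Limits of Stability

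Call a policy $w$, of any norm, *good for $S$* if $F_S(w)\ge\mathrm{OPT}(S)-\epsilon$.

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following holds whenever $n_\epsilon$ is sufficiently large and $\epsilon/\sqrt{n_\epsilon}\le\delta\le\epsilon$. For every randomized algorithm there are datasets $S,\bar S$ of size $O(n_\epsilon/\epsilon)$ with these properties:

- They have the same features. They differ in an $O(\epsilon)$ fraction of the bids, by at most $\delta$ each.
- In every coupling of the outputs $w,\bar w$ on $S,\bar S$,
$$\Pr\big[w\text{ good for }S,\ \ \bar w\text{ good for }\bar S,\ \ \|w-\bar w\|\le c\big]\le\exp(-c\,n_\epsilon\delta^2/\epsilon^2).$$

We encode a system of parity equations whose weights drift slowly. The system always has a solution, but no sequence of approximate solutions can follow the drift in small steps. We do not optimize constants. Lemmas 3.2 and 3.3 are proved in Appendix A.

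**Penalties from bids** Perturbing an equal-revenue distribution imposes any bounded Lipschitz penalty on the price of an item.

**Lemma 3.2.** *For a 1-Lipschitz $\phi:\mathbb R\to[0,1]$ and $i=1,\dots,Q$, let*
$$v_i(\phi)=\max\{p\in[0,1]:\ p\,i/Q+\phi(p)/16\le1/4\}.$$

*(a) The average revenue $\frac1Q\sum_i\mathrm{REV}(p;v_i(\phi))$ is at most $\frac14-\frac{\phi(p)}{16}$ for all real $p$. For $p\in[\frac14,1]$ it is within $1/Q$ of this bound.*

*(b) If $v=v_i(\phi)<v_i(\bar\phi)$, then $v\,i/Q+\phi(v)/16=1/4$ and $v_i(\bar\phi)-v\le(\phi(v)-\bar\phi(v))/2$.*

**Drifting parity equations** Fix $\alpha=10^{-5}$ and $D=3\cdot10^5$. We use $M$ equations in $N=8M$ variables. Binary vectors are added modulo 2, and $|f|$ denotes Hamming weight. The number of $f\in\{0,1\}^N$ with $|f|\le\alpha N$ is at most
$$(e/\alpha)^{\alpha N}\le e^{0.002M}.\tag{2}$$

**Lemma 3.3.** *For large $M$ there are $a_1,\dots,a_M\in\mathbb Z^N$, each a sum of $D$ standard basis vectors (repetitions allowed), such that the matrix $H$ with rows $a_j \bmod 2$ has rank $M$ over $\mathbb F_2$ and*
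$$|Hf|\ge0.4M\quad\text{whenever}\quad\alpha N/2\le|f|\le\alpha N.$$

For an integer $\ell\ge1$ let $\Theta=\{\pm\frac1{2\ell},\pm\frac3{2\ell},\dots,\pm\frac{2\ell-1}{2\ell}\}$. A weight vector $\theta\in\Theta^M$ defines the right-hand side $b(\theta)_j=\mathbf 1\{\theta_j>0\}$. We say that $z\in\{0,1\}^N$ *fits* $\theta$ if at most $0.02M$ indices $j$ have both $|\theta_j|>1/100$ and $(Hz)_j\ne b(\theta)_j$.

Let $\theta^0,\theta^1,\dots$ be the following stationary reversible walk. The start is uniform. In each step, each coordinate independently moves to each of its neighbors on the path $\Theta$ with probability $1/4$, and otherwise stays. Put $T=2\ell^2$.

**Lemma 3.4.** *The probability that there exist $z^0,\dots,z^T$, with each $z^t$ fitting $\theta^t$ and $|z^t+z^{t+1}|\le\alpha N/2$ for all $t<T$, is at most $2(T+1)e^{-M/5000}$.*

*Proof.* Each coordinate satisfies $|\theta^t_j|\le1/100$ with probability at most $0.02$. By Hoeffding's inequality, at most $0.03M$ coordinates do so at each time $t\le T$, except with probability $(T+1)e^{-M/5000}$. Assume this holds and that the sequence exists.

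Put $f^t=z^t+z^0$ and $\beta^t=b(\theta^t)+b(\theta^0)$. Each $z^t$ violates at most $0.05M$ equations, so $|Hf^t+\beta^t|\le0.1M$. The weight $|f^t|$ starts at zero and changes by at most $\alpha N/2$ per step. Hence $|Hf+\beta^t|\le0.1M$ for some pair $(t,f)$ of one of two types:

- (i) $\alpha N/2\le|f|\le\alpha N$;
- (ii) $t=T$ and $|f|<\alpha N/2$.

The coordinates of $\beta^t$ are independent bits with a common mean $\pi_t$. The one-coordinate walk has eigenvalues $\cos^2(\pi i/(4\ell))$ for $0\le i<2\ell$, and the sign function has mean zero. Therefore
$$0\le1-2\pi_t\le\exp\big(-\pi^2t/(16\ell^2)\big).$$
In particular $\pi_t\le1/2$ for all $t$, and $\pi_T\ge1/4$.

For a fixed pair of type (i), Lemma 3.3 now gives $\mathbb E|Hf+\beta^t|\ge0.2M$. For type (ii) the expectation is at least $M/4$. In both cases Hoeffding's inequality gives $\Pr[|Hf+\beta^t|\le0.1M]\le e^{-0.02M}$. By (2), the union bound over all pairs adds at most $(T+1)e^{-0.018M}$. $\square$

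*Proof of Theorem 3.1.*

*Step 1: the datasets.* Let $K=51200(D+10)/\alpha$ and set
$$\kappa=K\epsilon,\quad M=\Big\lfloor\tfrac18\min\{n,(2D\kappa)^{-2}\}\Big\rfloor,\quad\gamma=\frac1{2\sqrt N},\quad\ell=\lceil\kappa/\delta\rceil,\quad Q=\lceil1/\epsilon\rceil.$$
Then $M=\Theta(n_\epsilon)$, $N\le n$ and $\gamma/D\ge\kappa$. For $b\in\{0,1\}$ define the price grid
$$P_b=\{\tfrac12+\gamma i/D:\ 0\le i\le D,\ i\equiv b \bmod 2\}.$$

The dataset $S_\theta$ has $M$ blocks of $D+10$ *items*. An item is a feature $x$ with a penalty $\phi$, and it contributes the $Q$ datapoints $(x,v_i(\phi))$. Block $j$ contains:

- One *anchor* item, with $x=0$ and $\phi(p)=\min\{1,|p-\frac12|\}$.
- $D+8$ *variable* items, with $x=e_i$ and $\phi(p)=\min\{1,\mathrm{dist}(p,\{\frac12,\frac12+\gamma\})\}$. There is one for each of the $D$ summands $e_i$ of $a_j$, and one for each $i\in\{8j-7,\dots,8j\}$.
- One *parity* item, with $x=a_j/D$ and $\phi(p)=\max\{0,\ \kappa|\theta_j|-\mathrm{dist}(p,P_{1-b(\theta)_j})\}$.

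Call $\theta,\bar\theta$ *adjacent* if $\|\theta-\bar\theta\|_\infty\le1/\ell$. Their datasets differ only in the parity penalties, and these differ by at most $\kappa/\ell\le\delta$ everywhere. By Lemma 3.2(b), each bid moves by at most $\delta$.

Suppose that the $i$-th bid of a parity item moves. By Lemma 3.2(b), the smaller of its two values has a penalty in $(0,\kappa]$, so it lies within $\kappa$ of some $p\in P_0\cup P_1$. The equation in that lemma gives $|p\,i/Q-1/4|\le2\kappa$. Since $p\ge1/2$, at most $(D+1)(8\kappa Q+1)=O(1)$ indices $i$ qualify. Thus an $O(\epsilon)$ fraction of the bids moves.

*Step 2: good policies solve the equations.* Since $H$ has rank $M$, some $z$ satisfies $Hz=b(\theta)$. Take the policy with offset $1/2$ and weights $\gamma z$, padded with zeros. It has norm less than one, its prices lie in $[\frac12,1]$, and all its penalties vanish. So $\mathrm{OPT}(S_\theta)\ge1/4-\epsilon$.

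By Lemma 3.2(a), a good policy $w$ therefore has average penalty at most $32\epsilon$. Call a block *clean* if its penalties sum to at most $\kappa/200$. The number of blocks that are not clean is at most $6400(D+10)M/K=\alpha M/8$.

Define $z=z(w)$ by $z_i=\mathbf 1\{w(e_i)>\frac12+\frac\gamma2\}$. In a clean block, each variable item satisfies $|w(e_i)-\frac12-\gamma z_i|\le\kappa/200$. The price of the parity item is the average of $D$ such prices, so it lies within $\kappa/200$ of $\frac12+\gamma\langle a_j,z\rangle/D$. If $|\theta_j|>1/100$ and equation $j$ were violated, the parity penalty would exceed $\kappa/200$. Hence $z(w)$ fits $\theta$.

The anchor and variable items of the clean blocks also give $|w_i-\gamma z_i|\le\gamma/4$ for all but $\alpha N/8$ indices $i\le N$. Suppose that $w,\bar w$ are good for $S_\theta,S_{\bar\theta}$ and that $|z(w)+z(\bar w)|>\alpha N/2$. Then more than $\alpha N/4$ of their coordinates differ by at least $\gamma/2$, so $\|w-\bar w\|^2>\alpha/64$. For good policies we conclude that
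$$\|w-\bar w\|\le\sqrt\alpha/8\quad\Longrightarrow\quad|z(w)+z(\bar w)|\le\alpha N/2.\tag{3}$$

*Step 3: gluing the couplings.* Let $w$ be the output on $S_\theta$. Define the label $Y_\theta=z(w)$ if $w$ is good, and $Y_\theta=\bot$ otherwise. Two labels are *close* if neither is $\bot$ and their Hamming distance is at most $\alpha N/2$.

For each adjacent pair, fix a coupling of $Y_\theta$ and $Y_{\bar\theta}$ that maximizes the probability of being close. Use the same coupling for both orders of the pair, and the identity coupling when $\theta=\bar\theta$. Let $\rho$ be the smallest of these maximal probabilities. By (3), it suffices to bound $\rho$.

Draw one stationary step $(\theta,\bar\theta)$ of the walk, and then draw $(Y,\bar Y)$ from its coupling. The law of $((\theta,Y),(\bar\theta,\bar Y))$ is symmetric, so it defines a stationary reversible chain on pairs $(\theta,Y)$. Given $\theta$, the label $Y$ is independent of $\bar\theta$. The first component of this chain is therefore exactly the walk of Lemma 3.4.

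Let $\mathcal P$ be the transition operator of the chain, with all transitions between labels that are not close deleted. It is self-adjoint in $L^2$ of the stationary law, and $\langle\mathbf 1,\mathcal P\mathbf 1\rangle\ge\rho$. Since $T$ is even, Jensen's inequality for the spectral measure of $\mathbf 1$ gives
$$\Pr[\text{all }T\text{ steps join close labels}]=\langle\mathbf 1,\mathcal P^T\mathbf 1\rangle\ge\langle\mathbf 1,\mathcal P\mathbf 1\rangle^T\ge\rho^T.$$
On this event the labels form a sequence as in Lemma 3.4. Also $T\le8K^2\epsilon^2/\delta^2=O(M)$, so for large $M$
$$\rho^T\le2(T+1)e^{-M/5000}\le e^{-M/10^4}.$$
Taking $T$-th roots gives $\rho\le\exp(-\Omega(n_\epsilon\delta^2/\epsilon^2))$. $\square$

*Proof of Theorem 1.1.* The upper bound is Theorem 2.6. For the lower bound, let $A$ be $\epsilon$-accurate. By Markov's inequality, it loses more than $8\epsilon$ with probability at most $1/8$ on each input.

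Apply Theorem 3.1 with $8\epsilon$ in place of $\epsilon$ and with $\delta=C\epsilon/\sqrt{n_\epsilon}$. Choose the constant $C$ so that the probability bound is at most $1/4$. This $\delta$ is admissible once $n_\epsilon$ is large. In every coupling the two outputs are then more than $c$ apart with probability at least $1/2$. Hence
$$\mathrm{EMD}(A(S),A(\bar S))\ge c/2,\qquad\text{while}\qquad d_q(S,\bar S)=O(\delta\,\epsilon^{1/q}).\qquad\square$$

## 4 Bid Shading and Extensions

**Bid shading** The lower bound holds even when bids can only be lowered.

**Corollary 4.1.** *Let $n_\epsilon$ be sufficiently large. For every $\epsilon$-accurate algorithm there is a dataset on which lowering an $O(\epsilon)$ fraction of the bids, by $O(\epsilon/\sqrt{n_\epsilon})$ each, moves the output by $\Omega(1)$ in earth mover's distance.*

*Proof.* Take $S,\bar S$ from the last proof, and form a third dataset from the smaller of the two bids at each index. By the triangle inequality, its output is at distance at least $c/4$ from the output on $S$ or on $\bar S$. $\square$

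Conversely, let $L$ be the bound of Theorem 2.6 for $q=\infty$. By the total variation statement, a buyer who changes each bid by at most $\delta$ changes the expectation of any $[0,1]$-valued payoff from the learned policy by at most $L\delta$. So the amount of shading in the corollary is optimal up to a factor $O(\log^{3/2}(1/\epsilon))$.

**Offset term** The lower bounds also hold for policies without an offset. Replace $(x,v)$ by $((1,x),v)/\sqrt2$, which adds one dimension and divides all revenues and data distances by $\sqrt2$. Our upper bound uses the offset, as does the stability theorem of Liu et al., and we make no claim about it without one.

## 5 Conclusion

With an offset, the optimal value of (MR) is $O(1)$-Lipschitz in the data. The best constant for an $\epsilon$-accurate policy is $\min\{\sqrt n,1/\epsilon\}/\epsilon$, up to a factor $O(\log^{3/2}(1/\epsilon))$ that we have not removed. A PTAS attains this bound, so unlimited computation can improve stability by at most that factor.

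The range $1\le q<2$ is not settled here. Another open question concerns weaker distances between policies. In our construction, good policies price most training items within $O(1/\sqrt{n_\epsilon})$ of $1/2$, and the large price changes occur at other feature vectors. A smaller constant may be possible if only the average price change on the training items is measured.

## A Omitted Proofs

**Proof of Lemma 2.3**

View $\Omega$ as a subset of $(\mathbb R^{k+1})^s$, and let $\|\cdot\|_q$ be the norm that induces $d_q$. Put
$$\sigma=r^2/\sqrt{s(k+1)},\qquad h=\min\{\sigma^2/s,\ r/(8\sqrt q)\}.$$
Let $V\subset\Omega$ be an $(h/3)$-net of size $\exp(\mathrm{poly}(s,k,q,1/r))$, obtained from a grid. Call $u,\bar u\in V$ adjacent if $\|u-\bar u\|_q\le h$. Discard the labels not used on $V$. Let $\mathrm{dist}(u,z)$ be the distance from $u$ to the nearest point of $V$ with label $z$.

*Step 1: distributions on the net.* We claim that there are distributions $(\mu_u)_{u\in V}$ on $Z$ with
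$$\mathbb E_{z\sim\mu_u}\mathrm{dist}(u,z)\le r\ \text{ for all }u,\qquad\mathrm{TV}(\mu_u,\mu_{\bar u})\le16\Lambda h\ \text{ for adjacent }u,\bar u.\tag{4}$$
These are finitely many convex constraints on a compact convex set. By the minimax theorem, it suffices to fix one distribution on points and one on adjacent pairs, and to satisfy each of the two families on average.

With probability $1/2$, let $(U_0,U_1)=(u,u)$ for $u$ drawn from the first distribution. Otherwise let it be a pair drawn from the second, in random order. This symmetric law defines a stationary reversible chain $(U_t)$ with steps of length at most $h$. It is enough to achieve the averages $r/2$ and $8\Lambda h$ under this law.

Let $T=\lfloor r^2/(64qh^2)\rfloor\ge1$ and $Y=\mathrm{lab}(U_0)$. Let $\nu_{t,u}$ be the law of $Y$ given $U_t=u$. The mutual informations $I(Y;U_t)$ lie in $[0,\log|Z|]$, so some $t<T$ satisfies
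$$\frac{\log|Z|}T\ge I(Y;U_t)-I(Y;U_{t+1})=\mathbb E\,\mathrm{KL}\big(\nu_{t,U_t}\,\|\,\nu_{t+1,U_{t+1}}\big).$$
The equality holds because $Y$ and $U_{t+1}$ are independent given $U_t$.

Set $\mu_u=(\nu_{t,u}+\nu_{t+1,u})/2$, and choose $\mu_u$ arbitrarily at points that the chain never visits. The pair $(U_t,U_{t+1})$ is exchangeable. Together with Pinsker's and Jensen's inequalities, this gives
$$\mathbb E\,\mathrm{TV}(\mu_{U_t},\mu_{U_{t+1}})\le\mathbb E\,\mathrm{TV}(\nu_{t,U_t},\nu_{t+1,U_{t+1}})\le\sqrt{\frac{\log|Z|}{2T}}\le8\Lambda h.$$
For $j\in\{t,t+1\}$, Lemma 2.1 gives
$$\mathbb E\,\mathrm{dist}(U_j,Y)\le\mathbb E\|U_j-U_0\|_q\le4h\sqrt{qT}\le r/2.$$
The mean of these two expectations is the stationary average of $\mathbb E_{z\sim\mu_u}\mathrm{dist}(u,z)$. This proves (4).

To find the distributions, round each $\mathrm{dist}(u,z)/r$ down to a multiple of $1/2$, and round $16\Lambda h$ up to a power of two. Then (4) becomes a feasible rational linear program of the size allowed in the lemma. Its solutions satisfy (4) with the bounds $3r/2$ and $32\Lambda h$. We use such a solution.

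*Step 2: removing distant labels.* Let $\mu'_u(z)$ be proportional to
$$\mu_u(z)\cdot\max\{0,\ 1-\mathrm{dist}(u,z)/(2r)\}.$$
These weights have total mass at least $1/4$. For adjacent points they differ in $\ell_1$ by at most $64\Lambda h+h/(2r)$. Since $\Lambda\ge1/r$, we get $\mathrm{TV}(\mu'_u,\mu'_{\bar u})=O(\Lambda h)$. Every label in the support of $\mu'_u$ satisfies $\mathrm{dist}(u,z)<2r$.

*Step 3: extending to all datasets.* For $u\in(\mathbb R^{k+1})^s$, project each of its $s$ components onto the set of valid datapoints. Let $[u]\in V$ be a net point nearest to the result. The projection is a contraction, so $[u]$ and $[\bar u]$ are adjacent whenever $\|u-\bar u\|_q\le h/3$.

Let $\xi$ have independent $N(0,\sigma^2)$ coordinates, and draw $\mathrm{Sel}(S)$ from $\mu'_{[S+\xi]}$. Since $\mathbb E\|\xi\|_q\le r^2$, we have $\|\xi\|_q\le r$ with probability at least $1-r$. In that case the selected label occurs within distance $r+h/3+2r\le4r$ of $S$. This is property 2.

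For property 1, fix $Z_0\subseteq Z$ and a direction $a$ with $\|a\|_q=1$. Since $q\ge2$, the Euclidean norm of $a$ is at most $\sqrt s$. Put $G(\tau)=\mathbb E\,\mu'_{[S+\tau a+\xi]}(Z_0)$. By Step 2,
$$|G(\tau+h/3)-G(\tau)|=O(\Lambda h).$$
Differentiating the Gaussian density twice gives $|G''|\le2s/\sigma^2$. Taylor's theorem then yields $|G'|\le O(\Lambda)+hs/\sigma^2=O(\Lambda)$. Integrating along the segment from $S$ to $\bar S$ proves property 1. $\square$

**Proof of Lemma 2.4**

Put $u=Xw-y$ and $\zeta=\psi(u)$, and define $\bar u,\bar\zeta$ likewise. Write $\Delta w=\bar w-w$, and similarly for the other quantities. The hypothesis gives $\|w\|\le B$ and $\|\zeta\|\le\lambda B$.

The optimality conditions are $X^*\zeta+\lambda^2w=0$ and $\bar X^*\bar\zeta+\lambda^2\bar w=0$. Hence
$$\lambda^2\|\Delta w\|^2=-\langle\Delta\zeta,\bar X\Delta w\rangle-\langle\zeta,\Delta X\,\Delta w\rangle.$$
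Now $\bar X\Delta w=\Delta u-\Delta X\,w+\Delta y$. Since $\psi$ is nondecreasing and 1-Lipschitz, $\langle\Delta\zeta,\Delta u\rangle\ge\|\Delta\zeta\|^2$. With $a=B\|\Delta X\|_{\mathrm{op}}+\|\Delta y\|$, the first term on the right is therefore at most $-\|\Delta\zeta\|^2+a\|\Delta\zeta\|\le a^2/4$. So
$$\lambda^2\|\Delta w\|^2\le a^2/4+\lambda B\|\Delta X\|_{\mathrm{op}}\|\Delta w\|.$$
This implies $\lambda\|\Delta w\|\le a/2+B\|\Delta X\|_{\mathrm{op}}$, which gives the claim. $\square$

**Proof of Lemma 2.5**

A price $p\in(0,v]$ still sells after division by $1+\eta$, and it drops by at most $\eta$. This proves the first claim.

If $0<p\le v$ and $|p-\bar p|+|v-\bar v|\le\eta$, then $p-2\eta\le\bar p-\eta\le\bar v$. Each exceptional index loses at most $1$. This proves the second claim.

For the third, combine the first two and note that $(\bar w-\eta)/(1+\eta)$ has norm at most one. $\square$

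**Proof of Lemma 3.2**

Let $g_i(p)=p\,i/Q+\phi(p)/16$, so that $g_i(0)<1/4$. If $i/Q\le3/16$, then $g_i\le1/4$ on $[0,1]$ and $v_i=1$ for every $\phi$. Otherwise $g_i$ increases with slope at least $1/8$. In both cases, a price $p\in[0,1]$ satisfies $p\le v_i$ exactly when $g_i(p)\le1/4$.

A price $p\in(0,1]$ therefore makes $\min\{Q,\lfloor Q(\frac14-\frac{\phi(p)}{16})/p\rfloor\}$ sales. For $p\ge1/4$ the minimum equals its second term. Prices outside $(0,1]$ earn nothing. This proves (a).

In (b) we have $v<1$, so $i/Q>3/16$ and $g_i(v)=1/4$. With $\bar g_i$ defined from $\bar\phi$, the slope bound gives $\bar g_i(v)\le\frac14-(v_i(\bar\phi)-v)/8$. Subtracting this from $g_i(v)=1/4$ proves (b). $\square$

**Proof of Lemma 3.3**

Choose all $DM$ basis vectors independently and uniformly.

*Expansion.* If $\alpha N/2\le|f|\le\alpha N$, the coordinates of $Hf$ are independent, and each equals $1$ with probability
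$$\tfrac12\big(1-(1-2|f|/N)^D\big)\ge\tfrac12(1-e^{-3})\ge0.45.$$
Hoeffding's inequality gives $\Pr[|Hf|<0.4M]\le e^{-0.005M}$. By (2), expansion fails with probability at most $e^{-0.003M}$.

*Rank.* For even $j$, let $\omega(j)$ be the probability that $j$ random basis vectors sum to zero modulo 2. Such vectors can be matched in equal pairs, so $\omega(j)\le(j/N)^{j/2}$. The Fourier expansion $\omega(j)=2^{-N}\sum_{f}(1-2|f|/N)^j$ shows that $\omega$ is nonincreasing over even $j$.

A fixed set of $i$ rows sums to zero with probability $\omega(Di)$. The sets with $Di\ge2M$ contribute at most $2^M\omega(2M)\le2^{-M}$ in total. For each $i\ge1$ with $Di<2M$, the contribution is at most
$$\binom Mi\Big(\frac{Di}N\Big)^{Di/2}\le\Big(\frac{eD}8\cdot4^{1-D/2}\Big)^i\le10^{-i}.$$
The total failure probability is at most $e^{-0.003M}+2^{-M}+1/9$, which is less than one for large $M$. $\square$
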